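\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Ep}{\overline{\mathbb{E}}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Random pairing suffices: distributed recovery of jointly sparse and low-rank signals with worst-case amplitudes and sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network whose nodes observe different $k$-sparse signals with a common support, each through its own sensing matrix. If the matrices coincide and the signals have rank $k$, the MUSIC algorithm finds the support in polynomial time from $k+1$ measurements per node, however ill-conditioned the data are. We extend this guarantee to different matrices. Both the matrices and the signals may be chosen by an adversary, in general position; we only assume that they are paired at random. A distributed reweighted least squares algorithm, whose messages are two indices and a sign, then recovers every signal from $k+1$ measurements per node in polynomial time. The number of nodes is polynomial in the dimension and does not depend on any condition number. With an adversarial pairing the problem is NP-hard. The proof shows that a non-convex functional has no bad approximate stationary points. It also gives the oracle mean square error for any low-rank set of noisy signals, and the completion of wide rank-$r$ matrices from $r+1$ entries per column without incoherence.
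\end{abstract}

\section{Introduction}\label{sec:intro}
In the joint sparsity model JSM-2 \cite{baron}, each node $v$ of a network acquires $m$ linear measurements $y_v=A_vx_v$ of its own signal $x_v\in\R^n$, and all the signals are supported on one unknown set of $k$ indices. The model is used, for instance, in cooperative spectrum sensing. A node that knew the support would need only $k$ measurements. The basic question is how close to this limit the nodes can get by cooperating, with a feasible amount of computation.

Several in-network algorithms have been designed for JSM-2. Those of \cite{sundman,wima} are greedy. Fosson, Matamoros, Ant\'on-Haro and Magli \cite{fosson} proposed a reweighting scheme, DJ-IST, in which the nodes tune the weights of a local penalty by exchanging only indices. They proved convergence to a local minimum of a non-convex functional, and observed good recovery with Gaussian matrices and amplitudes. Their analysis leaves open whether a scheme of this kind can be guaranteed to reach the right support, and from how few measurements.

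When all the nodes use the same matrix, the benchmark is known. If the signals have rank $k$, the measurements span the same subspace as the $k$ active columns, and MUSIC \cite{feng,davies,lee} tests each column for membership in it. This works with $m=k+1$, and requires nothing but linear independence. With different matrices the argument breaks down, because each node sees a single vector of its own subspace. The available guarantees are then much more restrictive. Those of \cite{baron,wima} concern random matrices. Heckel and B\"olcskei \cite{heckel}, the closest work for deterministic matrices, need independent zero-mean amplitudes and an averaged exact recovery condition. The group Lasso bounds of \cite{lounici} need a restricted eigenvalue condition. Methods that estimate the covariance or the span of the signals \cite{azizyan,tripuraneni,nayer} use isotropic random matrices, and to resolve that span they need a number of nodes that grows polynomially with the condition number of the signals. For a single node and an arbitrary matrix, finding a sparsest solution is NP-hard \cite{natarajan}, although prediction is tractable when the support is random \cite{cms}.

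In this paper we assume only that the signals are assigned to the matrices in random order. We introduce a reweighting algorithm, DJ-IRLS, and prove the following for networks of polynomial size.
\begin{itemize}
\item If any $k+1$ columns of each matrix are independent, and any $k$ signals are independent, all the signals are recovered exactly in polynomial time, even for $m=k+1$. Recovery of the support is stable under noise (Theorem \ref{th:support} and Corollary \ref{cor:exact}).
\item For any matrices and any signals of rank $r<m$, Gaussian noise of variance $\sigma^2$ leads to a mean prediction error of at most $(r+\epsilon)\sigma^2$ per node. No independence or diversity of the signals is required (Theorem \ref{th:risk}).
\item If the matrices jointly identify the span of the signals, $r+1$ measurements per node suffice, even when $r$ is much smaller than $k$ (Theorem \ref{th:lowrank} and Corollary \ref{cor:completion}).
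\end{itemize}
Condition numbers, dynamic range and signal-to-noise ratio do not affect the number of nodes, and affect the running time only through their logarithm. To our knowledge, no earlier polynomial-time method has these guarantees. Our polynomials have high degree, so the results settle tractability and do not yet give a practical protocol.

The ingredients have the following origins. Our functional is a regularized Student likelihood with incomplete data \cite{little}. Its Gaussian counterpart underlies sparse Bayesian learning \cite{wipf} and the rank minimization method of \cite{xin}, which was observed to tolerate ill-conditioning. The analysis uses the scatter equation of Kent and Tyler \cite{kent}. The related radial normalization of Forster \cite{forster} has been used to remove conditioning assumptions when the vectors are fully observed \cite{hardt,dkt}. Our main new step, Lemma \ref{lem:key}, shows that one scatter matrix of the unobserved signals controls all the sensing matrices at once.

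Sections \ref{sec:model} and \ref{sec:opt} present the model and the functional, and Section \ref{sec:alg} the algorithm. Section \ref{sec:conv} proves convergence and describes the points that are reached. Section \ref{sec:perf} derives the recovery guarantees and discusses assumptions and costs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\tr(X^\T Y)$. The symbol $\preceq$ is the positive semidefinite order. The vectors $e_1,\dots,e_n$ form the canonical basis, and $a_{v,j}=A_ve_j$. For a subspace $U$, $A_vU$ is its image under $A_v$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

\section{Network model}\label{sec:model}
The network is a connected graph with nodes $1,\dots,V$. Node $v$ knows $A_v\in\R^{m\times n}$ and
\begin{equation*}
y_v=A_vx_v+\xi_v .
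\end{equation*}
The noise vectors $\xi_v\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of everything else, and $\sigma=0$ is allowed. We set
\begin{equation*}
U=\operatorname{span}\{x_1,\dots,x_V\},\qquad r=\dim U,
\end{equation*}
and assume $1\le r<m\le n$. In JSM-2 the signals are supported on a set $\Omega$ of size $k$, so that $r\le k$. The nodes know upper bounds $a\ge\max_v\|A_v\|$ and $R\ge\max_v\|x_v\|$, which may be very loose. They need not know $r$ or $k$.

We use the message alphabet of \cite{fosson}, and add a common schedule.

\begin{assumption}\label{as:comm}
Nodes talk only to their neighbors, using symbols from $\{1,\dots,n\}$. They share a random schedule that is independent of the data.
\end{assumption}

The only probabilistic hypothesis on signals and matrices is the next one.

\begin{assumption}[Random pairing]\label{as:pair}
The matrices $A_1,\dots,A_V$ and a list of signals $\bar x_1,\dots,\bar x_V$ are arbitrary and fixed. Node $v$ observes $x_v=\bar x_{\pi(v)}$, where $\pi$ is a uniformly random permutation.
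\end{assumption}

Both assumptions are in force unless stated otherwise. The two lists may be designed together, against the algorithm. By conditioning on the unordered lists and renaming the nodes, which our algorithm treats symmetrically, Assumption \ref{as:pair} covers three familiar cases:
\begin{itemize}
\item fixed matrices, and i.i.d.\ signals with any law;
\item fixed signals, and i.i.d.\ matrices with any law;
\item fixed signals and one common matrix, as in MUSIC.
\end{itemize}

\section{Optimization problem}\label{sec:opt}
\subsection{From MUSIC to a shared weight matrix}
To run MUSIC, node $v$ needs the subspace $A_vU$. We encode all these subspaces in a weight matrix $\Gamma=BB^\T$, where $B\in\R^{n\times n}$ is invertible and common to the network. DJ-IST uses one weight per component. We use a full matrix because the signals may be almost dependent along unknown directions.

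Fix $\lambda>0$ with $\lambda\ge\sigma^2$, and define
\begin{equation}\label{eq:defs}
\begin{gathered}
\Sigma_v=\lambda I+A_v\Gamma A_v^\T,\qquad H_v=I-\lambda\Sigma_v^{-1},\qquad Q_v=A_v^\T\Sigma_v^{-1}A_v,\\
q_v=y_v^\T\Sigma_v^{-1}y_v,\qquad w_v=B^\T A_v^\T\Sigma_v^{-1}y_v .
\end{gathered}
\end{equation}
The weighted least squares problem $\min_x\|y_v-A_vx\|^2+\lambda x^\T\Gamma^{-1}x$ has solution $Bw_v$ and fitted values $H_vy_v$. Ideally, $H_v$ is the orthogonal projector onto $A_vU$. From $A_v\Gamma A_v^\T=\Sigma_v-\lambda I$ we obtain
\begin{equation}\label{eq:basic}
\begin{gathered}
0\preceq H_v\preceq I,\qquad \|\Sigma_v^{-1/2}A_vB\|\le1,\qquad \tr(B^\T Q_vB)=\tr H_v,\\
\|w_v\|^2=q_v-\|(I-H_v)y_v\|^2/\lambda .
\end{gathered}
\end{equation}

\subsection{The functional}
For $\tau\ge1$ and $0<\beta\le1/3$, let
\begin{equation}\label{eq:F}
\fun(B)=\frac1V\sum_{v}\left\{\tau\log\Big(1+\frac{q_v}{\tau}\Big)+\log\det\frac{\Sigma_v}{\lambda}\right\}+\beta\log\frac{\det(R^2I+\Gamma)^2}{\det(4R^2\Gamma)} .
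\end{equation}
The first term rewards a good fit, and its concavity in $q_v$ bounds the influence of each node. The second is a concave substitute for the rank. The last term vanishes at $\Gamma=R^2I$ and keeps $\Gamma$ from degenerating; it will absorb both the optimization and the sampling errors. All three terms are nonnegative.

Set $N=B^\T(R^2I+\Gamma)^{-1}B$, so that $0\preceq N\preceq I$, and
\begin{equation}\label{eq:G}
G_v(B)=B^\T Q_vB-\frac{\tau}{\tau+q_v}\,w_vw_v^\T+\beta(2N-I),\qquad G(B)=\frac1V\sum_vG_v(B).
\end{equation}
Node $v$ can compute $G_v(B)$ locally, and \eqref{eq:basic} gives $\|G_v(B)\|\le2\tau$. The next lemma identifies $2G$ as the gradient of $\fun$ under multiplicative updates, with a smoothness constant that is independent of the data.

\begin{lemma}\label{lem:smooth}
If $\|E\|_F\le1/5$, then $\fun(B(I+E))\le\fun(B)+2\langle G(B),E\rangle+12\tau\|E\|_F^2$.
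\end{lemma}
\begin{proof}
Consider $\ell(B)=\log\det(D+ABB^\T A^\T)$, where $D\succeq0$ and the argument is positive definite. The matrix $J=(D+A\Gamma A^\T)^{-1/2}AB$ has norm at most one, and
\begin{equation*}
\ell(B(I+E))-\ell(B)=\log\det(I+J\Delta J^\T),\qquad \Delta=E+E^\T+EE^\T .
\end{equation*}
Here $\|J\Delta J^\T\|_F\le2.2\|E\|_F<1/2$ and $\tr(J\Delta J^\T)=2\langle J^\T J,E\rangle+\|JE\|_F^2$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$,
\begin{equation*}
\big|\ell(B(I+E))-\ell(B)-2\langle J^\T J,E\rangle\big|\le6\|E\|_F^2 .
\end{equation*}
Up to a constant, the term in braces in \eqref{eq:F} equals
\begin{equation*}
\tau\log\det(\Sigma_v+y_vy_v^\T/\tau)-(\tau-1)\log\det\Sigma_v .
\end{equation*}
Thus $\fun$ is a constant plus a combination of functions $\ell$, whose absolute coefficients sum to $2\tau-1+3\beta\le2\tau$. By the Sherman--Morrison formula, the same combination of the matrices $J^\T J$ is $G(B)$.
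\end{proof}

\section{Proposed algorithm}\label{sec:alg}
Besides $\lambda$, the algorithm takes an accuracy $\epsilon\in(0,1)$, a failure probability $\delta\in(0,1)$ and a truncation level $M\ge m$. The other parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=\frac{22mM}{\epsilon},\qquad \beta=\frac{\epsilon}{8n},\qquad \eta=\frac{\delta\beta^2}{192\,\tau^2n^2},\\
F_0=m+1+m\log\Big(1+\frac{a^2R^2}{\lambda}\Big),\qquad T=\left\lceil\frac{16\,\tau n^2F_0}{\eta\,\delta\beta^2}\right\rceil .
\end{gathered}
\end{equation}
Any larger $T$ also works. Algorithm \ref{alg} is a distributed, joint, iteratively reweighted least squares method. At each step, one node asks the network to add a small multiple of one column of $B$ to another column, or to itself. These operations keep $B$ invertible.

\begin{algorithm}[ht]
\caption{DJ-IRLS}\label{alg}
\begin{algorithmic}[1]
\STATE Every node sets $B=RI$. The schedule draws $T^*$ uniformly from $\{0,\dots,T-1\}$.
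\FOR{$t=1,\dots,T^*$}
\STATE The schedule draws a uniformly random node $v$.
\STATE Node $v$ draws $i,j$ independently and uniformly from $\{1,\dots,n\}$.
\STATE Node $v$ draws $\theta\in\{-1,1\}$ with mean $[G_v(B)]_{ij}/(2\tau)$.
\STATE The message $(i,j,\theta)$ is relayed along a spanning tree.
\STATE Every node sets $B\leftarrow B(I-\eta\,\theta\,e_ie_j^\T)$.
\ENDFOR
\STATE Every node $v$ computes $H_v$ and $w_v$ from \eqref{eq:defs}.
\end{algorithmic}
\end{algorithm}

\section{Convergence of DJ-IRLS}\label{sec:conv}
We first show that the output is approximately stationary. We then show that it remains so when every matrix is paired with every signal. Finally, we prove that every such point is nearly as good as an oracle that knows $U$.

\subsection{Approximate stationarity}
The following is the random stopping argument of \cite{ghadimi}.

\begin{proposition}\label{pr:stat}
With probability at least $1-\delta/2$, the output satisfies $\|G(B)\|_F\le\beta/2$.
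\end{proposition}
\begin{proof}
Let $B(0),\dots,B(T)$ be the iterates obtained by running the loop $T$ times. Given the data and $B(t)$, the next update $E=-\eta\theta e_ie_j^\T$ has norm $\eta$ and mean $-\eta G(B(t))/(2\tau n^2)$. By Lemma \ref{lem:smooth},
\begin{equation*}
\E\fun(B(t+1))\le\E\fun(B(t))-\frac{\eta}{\tau n^2}\E\|G(B(t))\|_F^2+12\tau\eta^2 .
\end{equation*}
At $B(0)=RI$, \eqref{eq:basic} gives $Q_v\preceq R^{-2}I$, and hence $\E q_v\le1+m$. As $\tau\log(1+q_v/\tau)\le q_v$, we get $\E\fun(B(0))\le F_0$. Summing over $t$ and using $\fun\ge0$,
\begin{equation*}
\E\|G(B(T^*))\|_F^2\le\frac{\tau n^2F_0}{\eta T}+12\tau^2n^2\eta\le\frac{\delta\beta^2}{8}.
\end{equation*}
Markov's inequality concludes the proof.
\end{proof}

\subsection{From the network to all pairs}
For fixed $B$, regard $\Sigma,H,Q,q,w$ in \eqref{eq:defs} as functions of a triple $(A,x,\xi)$, with $y=Ax+\xi$. For a function $f$ of such a triple, define the network average and the pair average
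\begin{equation*}
\En f=\frac1V\sum_vf(A_v,x_v,\xi_v),\qquad \Ep f=\frac1{V^2}\sum_{u,v}\E_\xi f(A_v,x_u,\xi),
\end{equation*}
where $\xi\sim\mathcal N(0,\sigma^2I)$. Under $\Ep$, the matrix, the signal and the noise are independent. Let $\overline G(B)$ be obtained from $G(B)$ by replacing $\En$ with $\Ep$.

Let $\mathcal C$ consist of the functions
\begin{equation}\label{eq:class}
\frac{\langle h,w\rangle^2}{\tau+q}\qquad\text{and}\qquad\min\Big\{1,\frac{\|Hy-Ax\|^2}{\lambda M}\Big\},
\end{equation}
for all $B$ and all unit vectors $h\in\R^n$. They take values in $[0,1]$, by \eqref{eq:basic}. We need the following form of Warren's bound \cite{warren,goldberg}: if $L\ge p$, then $L$ real polynomials of degree at most $D$ in $p$ variables have at most $(8eDL/p)^p$ sign patterns in $\{-,0,+\}^L$.

\begin{lemma}\label{lem:unif}
Suppose that
\begin{equation}\label{eq:V}
V\ge16(\tau/\beta)^2\big[2n^2\log(100V)+\log(4/\delta)\big].
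\end{equation}
With probability at least $1-\delta/2$, we have $|\En f-\Ep f|\le\beta/(2\tau)$ for all $f\in\mathcal C$.
\end{lemma}
\begin{proof}
We adapt the symmetrization of \cite{vc} to a random pairing. Since $f=\int_0^1\mathbf 1\{f>t\}\,dt$, it suffices to bound $Z=\sup_g|\En g-\Ep g|$ over the indicators $g=\mathbf 1\{f>t\}$, with $f\in\mathcal C$ and $t\in[0,1)$.

Fix a triple $(A,x,\xi)$. After clearing positive denominators, the condition $f>t$ is a polynomial inequality of degree at most $4m+1$ in the $p=n^2+n+1$ variables $(B,h,t)$. This holds for both families in \eqref{eq:class}, because $\det\Sigma$ and the adjugate of $\Sigma$ have degrees at most $2m$ and $2m-2$ in $B$. We have $4m+1\le2p$ and $7\le p\le2n^2\le2V$. On any $2V$ triples, the indicators therefore take at most
\begin{equation*}
2(32eV)^p\le P:=(100V)^{2n^2}
\end{equation*}
different patterns.

Identify the nodes with the integers modulo $V$, and let $\xi'_v$ be independent copies of the noise. Then
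\begin{equation*}
V(\En g-\Ep g)=\frac1V\sum_{c=1}^V\E_{\xi'}S_c(g),\qquad S_c(g)=\sum_v\big[g(A_v,x_v,\xi_v)-g(A_v,x_{c-v},\xi'_v)\big].
\end{equation*}
The map $v\mapsto c-v$ is an involution. Split $S_c(g)=\sum_O\Delta_O(g)$ according to its orbits $O$. We have $|\Delta_O(g)|\le|O|$ and $\sum_O|O|^2\le2V$.

Within one orbit, exchange $x_v$ with $x_{c-v}$, and each $\xi_v$ with $\xi_v'$. By Assumption \ref{as:pair}, this preserves the joint law. It changes the sign of $\Delta_O(g)$ for every $g$, and leaves the other terms unchanged. We may therefore multiply the $\Delta_O$ by independent random signs. Conditioning on the data and summing over the patterns gives, for $\gamma>0$,
\begin{equation*}
\E\exp\Big(\gamma\sup_g|S_c(g)|\Big)\le2P\exp\Big(\frac{\gamma^2}2\sum_O|O|^2\Big)\le2Pe^{\gamma^2V}.
\end{equation*}
By Jensen's inequality, $\E e^{\gamma VZ}\le2Pe^{\gamma^2V}$. Taking $\gamma=z/2$ yields $\Pr(Z>z)\le2Pe^{-Vz^2/4}$. For $z=\beta/(2\tau)$, this is at most $\delta/2$ by \eqref{eq:V}.
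\end{proof}

\subsection{Description of the stationary points}
The next lemma is the core of the paper. It turns a matrix inequality into a bound that involves only the rank of the signals.

\begin{lemma}\label{lem:key}
Let $x\in U$ and $Q\succeq0$ be independent and take finitely many values, with $\|x\|\le R$. Put $q_0=x^\T Qx$, and let $\tau'\ge\tau>0$ and $\kappa\ge0$. Then
\begin{equation*}
\E\Big[\frac{\tau\,Qxx^\T Q}{\tau'+q_0}\Big]\preceq\E Q+\kappa I\qquad\Longrightarrow\qquad\E\Big[\frac{\tau q_0}{\tau'+q_0}\Big]\le r+\kappa R^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Compressing $Q$ to $U$ preserves $q_0$ and the hypothesis, so we may take $U=\R^r$. For $\gamma>0$, let $S\succ0$ minimize
\begin{equation*}
\tau\,\E\log(\tau'+x^\T S^{-1}x)+\log\det S+\gamma\tr S^{-1}.
\end{equation*}
A minimizer exists, since the first term is bounded below and the rest tends to $+\infty$ when an eigenvalue of $S$ tends to $0$ or $\infty$. Put $p=x^\T S^{-1}x$. Differentiating with respect to $S^{-1}$ gives
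\begin{equation}\label{eq:scatter}
S=\E\Big[\frac{\tau\,xx^\T}{\tau'+p}\Big]+\gamma I .
\end{equation}
Taking the trace of \eqref{eq:scatter}, with and without a factor $S^{-1}$, we find
\begin{equation}\label{eq:traces}
\E\Big[\frac{\tau p}{\tau'+p}\Big]\le r,\qquad \tr S\le R^2+\gamma r .
\end{equation}

Now take the inner product of the hypothesis with $S$. On the left, the Cauchy--Schwarz inequality gives $x^\T QSQx\ge q_0^2/p$, where the ratio is read as zero if $x=0$. On the right, we use \eqref{eq:scatter} and the independence of $Q$ and $x$. The result is
\begin{equation}\label{eq:tested}
\tau\,\E\Big[\frac{q_0^2}{p(\tau'+q_0)}-\frac{q_0}{\tau'+p}\Big]\le\gamma\,\E\tr Q+\kappa\tr S .
\end{equation}
For $x\ne0$, we have the identity
\begin{equation*}
\frac{q_0^2}{p(\tau'+q_0)}-\frac{q_0}{\tau'+p}=\frac{q_0}{\tau'+q_0}-\frac{p}{\tau'+p}+\frac{\tau'(q_0-p)^2}{p(\tau'+q_0)(\tau'+p)} .
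\end{equation*}
Its last term is nonnegative. Hence \eqref{eq:traces} and \eqref{eq:tested} give
\begin{equation*}
\E\Big[\frac{\tau q_0}{\tau'+q_0}\Big]\le r+\gamma\,\E\tr Q+\kappa(R^2+\gamma r).
\end{equation*}
The left side does not depend on $\gamma$. Let $\gamma\to0$.
\end{proof}

We measure the quality of $B$ by a variance term plus a truncated squared bias:
\begin{equation*}
\risk(B)=\Ep\big[\tr H^2+\min\{\nu_0,M\}\big],\qquad \nu_0=\|(I-H)Ax\|^2/\lambda .
\end{equation*}
If every $H_v$ were the projector onto an $r$-dimensional $A_vU$, this would equal $r$.

\begin{proposition}\label{pr:landscape}
Every invertible $B$ with $\|\overline G(B)\|\le\beta$ satisfies $\risk(B)\le r+\epsilon$.
\end{proposition}
\begin{proof}
Let
\begin{equation*}
\tau'=\tau+m+4,\qquad q_0=x^\T Qx,\qquad \omega=\frac{\tau}{\tau'+q_0},\qquad \nu=\frac{\|(I-H)y\|^2}{\lambda}.
\end{equation*}
With $\kappa_j=(\sigma^2/\lambda)\tr[(I-H)^j]\le m$ for $j=1,2$, we have
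\begin{equation}\label{eq:means}
\E_\xi q=q_0+\kappa_1,\qquad\E_\xi\nu=\nu_0+\kappa_2,\qquad\kappa_1-\kappa_2\le\tr H-\tr H^2 .
\end{equation}

\emph{Step 1: the lower bound on $\overline G$.} The term $-\beta I$ in \eqref{eq:G} cancels the error in $\overline G\succeq-\beta I$. Multiplying by $B^{-\T}$ on the left and $B^{-1}$ on the right, we obtain
\begin{equation*}
\Ep\Big[\frac{\tau}{\tau+q}A^\T\Sigma^{-1}yy^\T\Sigma^{-1}A\Big]\preceq\Ep Q+\frac{2\beta}{R^2}I .
\end{equation*}
For any $c\in\R^n$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E_\xi\frac{(c^\T A^\T\Sigma^{-1}y)^2}{\tau+q}\ge\frac{(c^\T Qx)^2}{\tau+\E_\xi q}\ge\frac{(c^\T Qx)^2}{\tau'+q_0}.
\end{equation*}
Thus Lemma \ref{lem:key} applies with $\kappa=2\beta/R^2$. Using also $1-\omega\le(m+4+\omega q_0)/\tau$ and $m\ge2$, we get
\begin{equation}\label{eq:cover}
\Ep[\omega q_0]\le r+2\beta\le m,\qquad \Ep[1-\omega]\le\frac{4m}{\tau}.
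\end{equation}

\emph{Step 2: the upper bound on $\overline G$.} From $\tr\overline G\le\beta n$, $N\succeq0$ and \eqref{eq:basic},
\begin{equation}\label{eq:trace}
\Ep\tr H\le\Ep\Big[\frac{\tau q}{\tau+q}-\frac{\tau\nu}{\tau+q}\Big]+2\beta n .
\end{equation}

\emph{Step 3: averaging over the noise.} By concavity,
\begin{equation}\label{eq:up}
\E_\xi\frac{\tau q}{\tau+q}\le\frac{\tau q_0}{\tau+q_0}+\kappa_1\le\frac{\tau'}{\tau}\,\omega q_0+\kappa_1 .
\end{equation}
In an eigenbasis of $\Sigma$, the coordinates $z_j$ of $\Sigma^{-1/2}y$ are independent Gaussians of variance at most one. We have $q=\sum_jz_j^2$ and $\nu=\sum_jc_jz_j^2$ with $c_j\ge0$. Since $\operatorname{Var}(z_j^2)\le4\E_\xi z_j^2$, it follows that $\operatorname{Cov}(\nu,q)\le4\E_\xi\nu$. Therefore $\E_\xi[\nu(\tau+q)]\le(\tau'+q_0)\E_\xi\nu$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:low}
\E_\xi\frac{\tau\nu}{\tau+q}\ge\omega(\nu_0+\kappa_2)\ge\omega\nu_0+\kappa_2-m(1-\omega).
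\end{equation}

\emph{Step 4: conclusion.} Insert \eqref{eq:up} and \eqref{eq:low} in \eqref{eq:trace}, and use \eqref{eq:means} and $\min\{\nu_0,M\}\le\omega\nu_0+M(1-\omega)$. This gives
\begin{equation*}
\risk(B)\le\frac{\tau'}{\tau}\Ep[\omega q_0]+(m+M)\Ep[1-\omega]+2\beta n .
\end{equation*}
By \eqref{eq:cover} and $\tau'/\tau\le1+3m/\tau$, the right side is at most
\begin{equation*}
r+2\beta+\frac{3m^2+8mM}{\tau}+2\beta n\le r+\frac{11mM}{\tau}+4\beta n=r+\epsilon .\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{th:main}
Let $V\ge Cn^4m^2M^2\epsilon^{-4}\log\frac{nM}{\epsilon\delta}$. With probability at least $1-\delta$, the conclusion of Lemma \ref{lem:unif} holds, every invertible $B$ with $\|G(B)\|\le\beta/2$ satisfies
\begin{equation*}
\risk(B)\le r+\epsilon,
\end{equation*}
and the output of DJ-IRLS is such a matrix.
\end{theorem}
\begin{proof}
Since $\tau/\beta=176\,nmM/\epsilon^2$, condition \eqref{eq:V} holds. Lemma \ref{lem:unif}, applied to the first family in \eqref{eq:class}, gives $\|G(B)-\overline G(B)\|\le\beta/2$ for all $B$ at once. Now apply Propositions \ref{pr:stat} and \ref{pr:landscape}.
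\end{proof}

\section{Recovery guarantees}\label{sec:perf}
\subsection{Support recovery}
For exact recovery, the signals must span $U$ without relying on a handful of nodes, and the matrices must be injective on $U$. We quantify this with known lower bounds $\alpha\in(0,1]$ and $s,d>0$.

\begin{assumption}\label{as:spread}
For every unit vector $h\in U$, at least $\alpha V$ signals satisfy $|\langle h,x_v\rangle|\ge s$, and all the matrices satisfy $\|A_vh\|\ge d$.
\end{assumption}

Only $\alpha$ will affect the number of nodes. If any $r$ signals are independent and $V\ge2r$, we can take $\alpha=1/2$. Indeed, let $s\sqrt r$ bound from below the $r$-th singular value of every matrix formed by $r$ signals. Then at most $r-1$ signals have $|\langle h,x_v\rangle|<s$.

Let $\Pi_v$ be the orthogonal projector onto $A_vU$. The next result says that most nodes learn it, although each has seen only one vector of $A_vU$.

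\begin{proposition}\label{pr:subspace}
Under Assumption \ref{as:spread}, let
\begin{equation*}
M=\frac{2m}{\alpha},\qquad\lambda\le\frac{\epsilon\alpha s^2d^2}{2m^2},\qquad \rho=\sqrt{\frac{\lambda}{8\alpha s^2d^2}}\le\frac18 .
\end{equation*}
If $\risk(B)\le r+\epsilon$, then all but at most $32\epsilon V$ nodes satisfy
\begin{equation}\label{eq:good}
\|H_v-\Pi_v\|\le\tfrac14,\qquad\|(I-H_v)A_vh\|\le\rho d\,\|h\|\quad\text{for all }h\in U .
\end{equation}
\end{proposition}
\begin{proof}
Let $\rho_vd$ be the norm of the restriction of $(I-H_v)A_v$ to $U$. Put $K=\alpha s^2d^2/\lambda\ge2m^2/\epsilon$. Applying Assumption \ref{as:spread} to a top right singular vector of this restriction gives
\begin{equation*}
b_v:=\frac1V\sum_u\min\big\{\|(I-H_v)A_vx_u\|^2/\lambda,\,M\big\}\ge\min\{K\rho_v^2,2m\}.
\end{equation*}
Moreover, $\|(I-H_v)\Pi_v\|\le\min\{1,\rho_v\}$, so
\begin{equation*}
\|H_v-\Pi_v\|_F^2=\tr H_v^2-r+2\tr[(I-H_v)\Pi_v]\le\tr H_v^2-r+2r\min\{1,\rho_v\}.
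\end{equation*}
Let $Z_v=\tr H_v^2+b_v-r+\epsilon$. If $K\rho_v^2\ge2m$, use $2m-2r\ge2$. Otherwise, use $2r\rho_v\le K\rho_v^2/2+2r^2/K\le K\rho_v^2/2+\epsilon$. In both cases,
\begin{equation*}
Z_v\ge\|H_v-\Pi_v\|_F^2+\min\{K\rho_v^2/2,\,2\}\ge0 .
\end{equation*}
The average of the $Z_v$ is $\risk(B)-r+\epsilon\le2\epsilon$. Hence all but at most $32\epsilon V$ nodes have $Z_v\le1/16$. For these, $\|H_v-\Pi_v\|\le1/4$ and $\rho_v^2\le1/(8K)=\rho^2$.
\end{proof}

We call a node \emph{good} if it satisfies \eqref{eq:good}. For $b\in\R^n$, write $A_vb=A_vc+p$ with $c\in U$ and $p\perp A_vU$. At a good node $\|H_vp\|\le\|p\|/4$, and so
\begin{equation}\label{eq:sep}
\|(I-H_v)A_vb\|\ge\tfrac34\|p\|-\rho d\,\|c\| .
\end{equation}

\begin{theorem}\label{th:support}
Let the signals be supported on $\Omega$, with $r=|\Omega|=k<m$, and let Assumption \ref{as:spread} hold. Suppose that, for all $v$ and $j\notin\Omega$, the columns of $A_v$ indexed by $\Omega\cup\{j\}$ have smallest singular value at least $d$. Run DJ-IRLS with
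\begin{equation*}
\epsilon=\frac1{100},\qquad M=\frac{2m}\alpha,\qquad\lambda=\frac{\alpha s^2d^2}{200m^2},
\end{equation*}
and let node $v$ vote for the indices in $\widehat\Omega_v=\{j:\|(I-H_v)a_{v,j}\|<d/2\}$. If $\sigma^2\le\lambda$ and
\begin{equation*}
V\ge Cn^4m^4\alpha^{-2}\log\frac{n}{\alpha\delta},
\end{equation*}
then, with probability at least $1-\delta$, the indices with a majority of votes are exactly those of $\Omega$.
\end{theorem}
\begin{proof}
By Theorem \ref{th:main} and Proposition \ref{pr:subspace}, with probability at least $1-\delta$ there are at least $0.68V$ good nodes. Fix one of them.

If $j\in\Omega$, then $e_j\in U$, and \eqref{eq:good} gives $\|(I-H_v)a_{v,j}\|\le d/8$. If $j\notin\Omega$, apply \eqref{eq:sep} with $b=e_j$. Here $\|p\|=\|A_v(e_j-c)\|\ge d\sqrt{1+\|c\|^2}$, so
\begin{equation*}
\|(I-H_v)a_{v,j}\|\ge\tfrac58\|p\|\ge\tfrac58d .
\end{equation*}
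Thus $\widehat\Omega_v=\Omega$ at every good node.
\end{proof}

\begin{corollary}\label{cor:exact}
Consider noiseless JSM-2 with rational data and $m=k+1$. Suppose that any $k+1$ columns of each $A_v$ are independent, and that any $k$ signals are independent. If $V\ge Cn^4k^4\log n$, then all the nodes recover their signals exactly, with probability at least $0.99$, in time polynomial in the bit length of the data.
\end{corollary}
\begin{proof}
Let $L$ be a common bound on that length. Each $x_v$ solves a rational system of full column rank, so it has polynomially many bits. Nonzero singular values of rational matrices of polynomial bit length lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. We may therefore fix $\alpha=1/2$ and $a=R=1/s=1/d=2^{\operatorname{poly}(L)}$ in advance. Then $T$ is polynomial in $L$. All operations are rational, and each update of $B$ adds polynomially many bits. Once Theorem \ref{th:support} has given $\Omega$, each node solves its own linear system.
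\end{proof}

\subsection{Signal estimation}
We now drop Assumption \ref{as:spread}. Node $v$ outputs the weighted least squares solution $\widehat x_v=Bw_v$ if
\begin{equation*}
\|y_v-H_vy_v\|\le\tfrac23\sqrt{\lambda M},
\end{equation*}
and an ordinary least squares solution otherwise. For comparison, an oracle that knows $U$ and uses least squares on it has mean prediction error $r\sigma^2$ whenever $A_v$ is injective on $U$.

\begin{theorem}\label{th:risk}
Let $\sigma>0$ and $\epsilon\in(0,1)$. Run DJ-IRLS with $\lambda=\sigma^2$, $M=648m/\epsilon$ and $\delta=\epsilon/M$. For any matrices and any signals of rank $r$, if $V\ge Cn^4m^4\epsilon^{-6}\log(n/\epsilon)$, then
\begin{equation*}
\frac1V\sum_v\E\|A_v(\widehat x_v-x_v)\|^2\le(r+4\epsilon)\,\sigma^2 .
\end{equation*}
\end{theorem}
\begin{proof}
Put $t=\sqrt{\lambda M}/3$, $\ell_v=\|H_vy_v-A_vx_v\|^2$ and $\ell_v'=\|A_v(\widehat x_v-x_v)\|^2$.

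Suppose $\|\xi_v\|\le t$. If the weighted solution is accepted, then $\ell_v'=\ell_v\le9t^2$. If it is rejected, then $\ell_v'\le\|\xi_v\|^2\le t^2\le\ell_v$. If instead $\|\xi_v\|>t$, then $\ell_v'\le9\|\xi_v\|^2$ in both cases. With $X=\|\xi_v\|^2/\sigma^2\sim\chi_m^2$, we obtain
\begin{equation*}
\ell_v'/\sigma^2\le\min\{\ell_v/\lambda,M\}+9X\,\mathbf 1\{X>M/9\}.
\end{equation*}
On the event $X>M/9\ge2m$, we have $X\le36(X-m)^2/M$. The last term thus has mean at most $648m/M=\epsilon$.

For fixed $A,x,B$, we have $\E_\xi\|Hy-Ax\|^2/\lambda=\nu_0+\tr H^2$. On the event of Theorem \ref{th:main}, Jensen's inequality and the bound for the second family in \eqref{eq:class} therefore give
\begin{equation*}
\frac1V\sum_v\min\{\ell_v/\lambda,M\}\le\risk(B)+\frac{M\beta}{2\tau}\le r+2\epsilon .
\end{equation*}
The complementary event contributes at most $M\delta=\epsilon$ to the mean of this average.
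\end{proof}

\subsection{Fewer measurements than nonzero components}
Different matrices can identify $U$ without any sparsity. In that case, each node can read $U$ from its own copy of $B$, and the relevant number of measurements is $r+1$.

\begin{theorem}\label{th:lowrank}
Let $\sigma=0$ and $\zeta\in(0,1)$, and let Assumption \ref{as:spread} hold. Suppose that, for every $b\in\R^n$, at least $\alpha V$ nodes satisfy
\begin{equation}\label{eq:ident}
\dist(A_vb,A_vU)\ge d\,\dist(b,U).
\end{equation}
Run DJ-IRLS with
\begin{equation*}
\epsilon=\frac\alpha{64},\qquad M=\frac{2m}\alpha,\qquad\lambda=\frac{\alpha^2s^2d^2\zeta^4}{648m^2}\Big(\frac da\Big)^8 .
\end{equation*}
With $\rho$ as in Proposition \ref{pr:subspace}, let $\widehat U$ be spanned by the left singular vectors of $B$ whose singular values are at least $\mu=a^{-1}\sqrt{\lambda/(2\rho)}$. Let $\widehat x_v$ minimize $\|y_v-A_vx\|$ over $x\in\widehat U$. If $V\ge Cn^4m^4\alpha^{-6}\log\frac n{\alpha\delta}$, then, with probability at least $1-\delta$,
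\begin{equation*}
\|\widehat x_v-x_v\|\le\zeta\|x_v\|\qquad\text{for every }v .
\end{equation*}
\end{theorem}
\begin{proof}
Since $d\le a$, Proposition \ref{pr:subspace} applies. On the event of Theorem \ref{th:main}, at most $\alpha V/2$ nodes are not good.

At a good node, $\|(I-H_v)\Pi_v\|\le\rho$. Hence $\lambda\Sigma_v^{-1}$ has at least $r$ eigenvalues not exceeding $\rho$, and $A_v\Gamma A_v^\T$ has at least $r$ eigenvalues not smaller than $\lambda/(2\rho)$. It follows that $\dim\widehat U\ge r$.

Let $h\in\widehat U$ be a unit vector. Then $b=\mu h$ equals $Bg$ for some $g$ with $\|g\|\le1$. By \eqref{eq:basic},
\begin{equation*}
\|(I-H_v)A_vb\|=\lambda\|\Sigma_v^{-1}A_vBg\|\le\sqrt\lambda .
\end{equation*}
Some good node satisfies \eqref{eq:ident} for this $b$. There, $d\|c\|\le\|A_vc\|\le a\mu$ in \eqref{eq:sep}, so $\frac34d\dist(b,U)\le\sqrt\lambda+\rho a\mu$. Therefore
\begin{equation*}
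\dist(h,U)\le\frac{4a}{3d}\big(\sqrt{2\rho}+\rho\big)\le\gamma:=\frac{3a\sqrt\rho}{d}\le\frac{\zeta d}{4a},
\end{equation*}
where the last step uses the value of $\lambda$ and $m\ge2$. Since $\gamma<1$, we get $\dim\widehat U=r$, and the largest principal angle between $\widehat U$ and $U$ has sine at most $\gamma$.

Finally, fix any node. On $\widehat U$, the smallest singular value of $A_v$ is at least $d(1-\gamma)-a\gamma\ge d/2$. The projection $x'$ of $x_v$ onto $\widehat U$ satisfies $\|x_v-x'\|\le\gamma\|x_v\|$. As $A_v\widehat x_v$ is the projection of $A_vx_v$ onto $A_v\widehat U$, we have $\|A_v(\widehat x_v-x')\|\le a\gamma\|x_v\|$. Thus $\|\widehat x_v-x_v\|\le(1+2a/d)\gamma\|x_v\|\le\zeta\|x_v\|$.
\end{proof}

A special case is matrix completion. There, $r+1$ entries per column is the identifiability limit \cite{pimentel}. The algorithm of \cite{kelner} completes most rows and columns of any low-rank matrix without incoherence. It needs more than $r+1$ entries per column, but does not need a wide matrix.

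\begin{corollary}\label{cor:completion}
Let $X$ be an $n\times V$ matrix of rank $r<n$, with rational entries of at most $L$ bits and with all $r\times r$ minors nonzero. In each column, independently, a uniformly random set of $r+1$ entries is revealed. If $V\ge Cn^{10}r^4\log n$, then, with probability at least $0.99$, every column is recovered to relative error $\zeta$. This takes one singular value decomposition and $\operatorname{poly}(V,L,\log(1/\zeta))$ arithmetic operations.
\end{corollary}
\begin{proof}
Here $A_v$ selects $r+1$ coordinates, and $a=1$. The condition on the minors gives the first part of Assumption \ref{as:spread}, with $\alpha=1/2$ and $s\ge2^{-\operatorname{poly}(n,L)}$. It also gives $d_0\in[2^{-\operatorname{poly}(n,L)},1]$ such that $\|h_J\|\ge d_0\|h\|$ for all $h\in U$ and all sets $J$ of $r$ coordinates. Put $d=d_0/\sqrt{2n}$.

Fix $b$. Generate the revealed set as a uniform $r$-set $J$ plus a uniform $j\notin J$, and let $A$ select it. Let $h\in U$ agree with $b$ on $J$. With probability at least $1/n$, we have $|b_j-h_j|\ge\dist(b,U)/\sqrt n$. For any $g\in U$,
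\begin{equation*}
\|A(e_j-g)\|^2\ge d_0^2g_j^2+(1-g_j)^2\ge d_0^2/2 .
\end{equation*}
Since $A(b-h)=(b_j-h_j)Ae_j$, condition \eqref{eq:ident} holds with probability at least $1/n$.

For each of the at most $2^n$ possible sets, \eqref{eq:ident} is a quadratic inequality in $b$. By Warren's bound, these inequalities have at most $(16e2^n)^n$ patterns. By the Chernoff and union bounds, except with probability $(16e2^n)^ne^{-V/(8n)}\le1/200$, every $b$ satisfies \eqref{eq:ident} at no fewer than $V/(2n)$ nodes. This event depends only on the unordered list of matrices. Condition on that list, and apply Theorem \ref{th:lowrank} with $\alpha=1/(2n)$ and $\delta=1/200$.
\end{proof}

\subsection{Role of the assumptions}
In Corollary \ref{cor:exact}, $k+1$ cannot be lowered. If a common matrix has $k$ rows and any $k$ of its columns are independent, every support explains the data. The other two hypotheses are needed for computational reasons.

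\begin{proposition}\label{pr:hard}
In the setting of Corollary \ref{cor:exact}, drop either the random pairing or the independence of the signals. Then finding a common support of size $k$ that explains the data is NP-hard, for any prescribed polynomial number of nodes.
\end{proposition}
\begin{proof}
We use a Vandermonde encoding of subset sum, as in \cite{khachiyan}. Given distinct integers $t_1,\dots,t_n$, a target $c$ and $k<n$, it is NP-hard to decide whether $k$ of them sum to $c$ \cite{garey}. Let $A$ have columns $(1,t_j,\dots,t_j^k)^\T$, and let $y=(0,\dots,0,1,c)^\T$. Any $k+1$ columns are independent.

The columns in a $k$-set $\Omega$ span the hyperplane orthogonal to the coefficient vector of $\prod_{j\in\Omega}(z-t_j)$. This hyperplane contains $y$ exactly when $\sum_{j\in\Omega}t_j=c$. In that case $y=Ax$ with $x$ supported on $\Omega$. All its $k$ entries are nonzero, because the first $k-1$ rows of $A$ annihilate $x$, and any $k-1$ columns of these rows are independent.

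Taking $A_v=A$ and $x_v=x$ satisfies every hypothesis except the independence of the signals. Alternatively, take
\begin{equation*}
A_v=AD_v^{-1},\qquad x_v=D_vx,\qquad D_v=\operatorname{diag}(v,v^2,\dots,v^n).
\end{equation*}
Any $k$ of these signals are independent, since a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots. Only the random pairing fails. In both cases $y_v=y$, so the data can be built without knowing $x$, and any valid support solves the subset sum instance.
\end{proof}

\subsection{Analysis of transmission costs}
Each iteration sends three symbols over each link of the spanning tree. By \eqref{eq:par}, the number of iterations is
\begin{equation*}
O\!\left(\frac{n^8m^4M^3}{\epsilon^7\delta^2}\,\log\Big(2+\frac{a^2R^2}{\lambda}\Big)\right),
\end{equation*}
which does not depend on $V$. The vote of Theorem \ref{th:support} adds $n$ counters per link, and leaves the whole network with the same support. Theorems \ref{th:risk} and \ref{th:lowrank} need no further communication. No node ever transmits its matrix or its measurements, but the bound above is far larger than the loads observed for DJ-IST in \cite{fosson}. We do not claim that it is efficient in bits.

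\section{Conclusion}
Once sensing matrices and signals are paired at random, a network of polynomial size can learn the signal subspace of almost every node in polynomial time, whatever the conditioning of either list. This extends the $k+1$ guarantee of MUSIC to different matrices, gives the oracle prediction error for arbitrary low-rank signals, and reaches $r+1$ entries per column in the completion of wide matrices. All three results follow from one property of a reweighting functional: each of its approximate stationary points is nearly as good as the oracle. The smallest network and the smallest communication load for which these guarantees hold remain open.

\end{document}
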